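# How Many Coins Does a Shuffle Need? Tight Randomness Bounds for Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model fitted to $T$ jointly realizable tasks, one after another, can forget them catastrophically. Shuffling the tasks lowers the forgetting to $\mathcal O(1/T)$ in every dimension, at a price of about $T\log T$ random bits. We ask how much of this randomness is needed. For a single pass in dimension $d$, we prove that
$$\Theta\big(\min(\log^2T,\ \log(dT))\big)$$
bits are necessary and sufficient to match the uniform shuffle. Settling for a slower polynomial rate saves only a constant factor. Overparameterization therefore leaves the rate unchanged but raises the randomness needed to attain it, up to a ceiling of $\log^2T$. The lower bound covers every distribution over permutations: entropy $b$ forces worst-case forgetting of at least $2^{-9-4\sqrt b}$. We also treat runs that stop after $k\le T^{0.99}$ distinct tasks, where a dimension-independent training loss of $\varepsilon$ costs $\Theta(\log T\cdot\log(1/\varepsilon))$ bits. The same bounds govern the block Kaczmarz method without replacement.

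## 1 Introduction

A continual learner meets its tasks one at a time, and fitting a new task may undo what it learned from earlier ones. How much is lost depends heavily on the order of the tasks. In realizable linear regression, a single pass in a fixed order can leave a constant average loss on past tasks, however many there are (Evron et al., 2022).

Evron et al. (2026) isolated the role of randomness by proving that a uniform shuffle prevents this failure, without repeating any task and in any dimension. Their rate of $\mathcal O(T^{-1/4})$ was improved to $\mathcal O(T^{-1/2})$ by Attia et al. (2025). Dereziński and Dong (2026b) then obtained the optimal rate for i.i.d. orderings, with an argument that also gives $\mathcal O(1/T)$ for a shuffle.

These results describe two extremes: no random bits, and $\log T!$ of them. A shuffle computed from a short seed lies in between. This leads to our question: *If randomness is what prevents forgetting, how many random bits does it take, and does the answer depend on the dimension?*

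The existing proofs do not answer it. They use the symmetry of the ordering under permutations of its positions, and the uniform shuffle is the only single-pass ordering with that symmetry. Keeping a small sample of shuffles works in low dimension, but the required sample size grows with $d$.

Our answer rests on two opposing facts. First, suitable tasks can make the model record which ordering it is being trained on, and then exploit this record. Second, each recorded task costs a constant fraction of the error vector's norm while revealing at most $\log T$ bits. About $\log T$ records are affordable before the error becomes polynomially small, which puts the threshold at $\log^2T$ bits. Our lower bound carries out this recording strategy, and our upper bound shows that no task collection does substantially better.

**Summary of Contributions.**

- We determine, up to constant factors and in every dimension $d\ge2$, the randomness needed for the optimal rate after any number $k\le T$ of distinct tasks (Theorem 1).
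- We prove lower bounds for *arbitrary* distributions over such orderings, in terms of their entropy alone (Theorem 4).
- We show that $\mathcal O(\log T\log k)$ bits suffice in all dimensions at once (Theorem 2). The analysis holds through the end of a full pass, where the next task is nearly determined by the past.

## 2 Main Setting: Continual Regression with Limited Randomness

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. The norm $\|\cdot\|$ is Euclidean or spectral, $X^+$ is the pseudo-inverse, and $\log$ has base $2$.

There are $T$ tasks $(X_m,y_m)$ over $\mathbb R^d$, with losses $\mathcal L_m(w)=\frac12\|X_mw-y_m\|^2$. Throughout, $2\le k\le T$, and an *ordering* is an injective map $\tau:[k]\to[T]$.

> **Scheme 1 (Continual Linear Regression).** Set $w_0=0$. For $t=1,\dots,k$, obtain $w_t$ by running gradient descent on $\mathcal L_{\tau(t)}$ from $w_{t-1}$ until convergence.

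**Assumption 1 (Normalized Realizability).** Every task has $\|X_m\|\le1$, and some $w_\star$ with $\|w_\star\|\le1$ satisfies $X_mw_\star=y_m$ for all $m$.

All task collections below satisfy this assumption. Other scales multiply the losses by $\|w_\star\|^2\max_m\|X_m\|^2$.

**Definition 1 (Forgetting and Training Loss).**
$$F_\tau(k)=\frac1k\sum_{t=1}^k\mathcal L_{\tau(t)}(w_k),\qquad \mathcal L(w_k)=\frac1T\sum_{m=1}^T\mathcal L_m(w_k).$$

After a full pass, $k=T$, the two coincide.

**Definition 2 (Randomness Complexity).** $B(T,k,d,\varepsilon)$ is the least Shannon entropy of a random ordering that satisfies $\mathbb E\,\mathcal L(w_k)\le\varepsilon$ on every collection of $T$ tasks in $\mathbb R^d$. For $d=\infty$, one distribution must serve all dimensions.

The tasks may thus depend on the distribution of the ordering, but not on its outcome. In our upper bounds, "generated from $b$ bits" has the stronger meaning that $\tau$ is a function of $b$ fair coin flips.

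## 3 Reduction: From Continual Regression to Projections and Back

Let $\Pi_m=X_m^+X_m$, let $P_m=I-\Pi_m$, and let $z_t=w_t-w_\star$ be the error. We use the following known description.

**Reduction 1 (Evron et al., 2022, 2026).** *Scheme 1 coincides with the block Kaczmarz method, and*
$$z_t=P_{\tau(t)}z_{t-1},\qquad\|z_0\|\le1,\qquad\mathcal L_m(w_t)\le\tfrac12\|\Pi_mz_t\|^2.\tag{1}$$

Conversely, any orthogonal projections $\Pi_m$ and any $\|z_0\|\le1$ arise in this way, with equality in the last relation. To see this, take $X_m=\Pi_m$, $w_\star=-z_0$ and $y_m=X_mw_\star$. We therefore work directly with projections and take $\mathcal L_m(w_t)=\frac12\|\Pi_mz_t\|^2$ in all proofs. A task is specified by the homogeneous linear constraints that it imposes on $z$.

## 4 Randomness Bounds for Orderings Without Repetition

Our main result is the following.

**Theorem 1 (Randomness Complexity of Continual Regression).** *There are absolute constants $c,C>0$ such that, for all $k\le T$, $2\le d\le\infty$ and $21/k\le\varepsilon\le2^{-32}$,*
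$$c\left(\log\frac1\varepsilon\,\log\frac{T}{k\varepsilon}\ \wedge\ \log\frac{dT}{k\varepsilon}\right)\le B(T,k,d,\varepsilon)\le C\left(\log\frac1\varepsilon\,\log T\ \wedge\ \log(dT)\right).$$

The two sides match whenever $T/(k\varepsilon)\ge T^{\Omega(1)}$. This covers two main regimes.

- **Polynomial rates.** For $\varepsilon=21/k$, or $\varepsilon=k^{-\alpha}$ with fixed $\alpha\in(0,1)$, the cost is $\Theta(\log k\log T\wedge\log(dT))$. For a full pass, it is $\Theta(\log^2T\wedge\log(dT))$.
- **Partial passes.** For $k\le T^{0.99}$ and $d=\infty$, the cost is $\Theta(\log T\log(1/\varepsilon))$ over the whole range of $\varepsilon$.

**Table 1: Worst-case expected forgetting after one pass.** Constant factors are omitted, and $\bar r$ is the average task rank.

| Source | Bound | Random bits | Forgetting |
|---|---|---|---|
| Evron et al. (2026) | Upper | $T\log T$ | $T^{-1/4}\wedge (d-\bar r)/T$ |
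| Attia et al. (2025) | Upper | $T\log T$ | $T^{-1/2}$ |
| Dereziński and Dong (2026b) (\*) | Upper | $T\log T$ | $1/T$ |
| **This paper** | Upper | $\log^2T\wedge\log(dT)$ | $1/T$ |
| Evron et al. (2022) | Lower | $0$ | $1$ |
| **This paper** | Lower | $b$ | $\max(2^{-4\sqrt b},1/T)$ |

(\*) Their theorem is for i.i.d. orderings. Lemma B.1 adapts the argument to a shuffle.

### 4.1 A Dimension-Independent Upper Bound

**Theorem 2 (Optimal Rate from a Short Seed).** *For every $k\le T$, there is an ordering generated from $\mathcal O(\log T\log k)$ bits such that, on every task collection in every dimension,*
$$\mathbb E\,\mathcal L(w_k)\le\frac{21}k,\qquad\mathbb E\,F_\tau(k)\le\frac{21}k.$$
*Moreover, for $21/k\le\varepsilon\le1/2$, there is an ordering generated from $\mathcal O(\log T\log(1/\varepsilon))$ bits with $\mathbb E\,\mathcal L(w_k)\le\varepsilon$ on every collection.*

**Proof Idea.** We approximate $z_k$ by a sum of terms that each involve $\mathcal O(\log k)$ positions of the ordering. The approximation error is bounded, for every ordering, by another sum of this kind. It then suffices to imitate the uniform shuffle on small sets of positions, which costs $\mathcal O(\log T)$ bits per position. Section 5 presents the approximation, and App. D proves the theorem.

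### 4.2 A Dimension-Dependent Upper Bound

In moderate dimension, a standard covering argument does better (App. D).

**Theorem 3 (Short Lists in Bounded Dimension).** *For every $k\le T$ and finite $d$, there is an ordering generated from $\mathcal O(\log(dT))$ bits with $\mathbb E\,\mathcal L(w_k)\le6/k$ on every collection in $\mathbb R^d$.*

### 4.3 A Lower Bound for Every Random Ordering

**Theorem 4 (Low Entropy Forces Forgetting).** *Let $\tau$ have entropy at most $b$, and let $4\le q\le T$. There is a task collection in dimension at most $2^{4b+2}$ on which*
$$\mathbb E\,\mathcal L(w_k)\ge\theta\cdot2^{-4b/\log(q/2)},\qquad\theta=\begin{cases}1/32&\text{if }q\le T/k,\\ 1/(256q)&\text{otherwise.}\end{cases}$$

**Corollary 5 (Single Pass).** *For every random permutation of entropy at most $b$, some task collection has*
$$\mathbb E\,F_\tau(T)\ge\max\Big(2^{-9-4\sqrt b},\ \frac1{16T}\Big).$$

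In particular, a seed of $\mathcal O(\log T)$ bits cannot guarantee any polynomial rate in all dimensions, however the shuffle is computed from it.

**Proof Idea.** The coordinates are the nodes of a tree. Each node stores a list of candidate continuations of the ordering. A task *guards* the node if it occurs in few of these candidates. When the continuations are short, a constant fraction of all tasks are guards.

Learning a guard moves half of the node's error to a child, whose list is shorter by a factor of $q/2$. This can happen only $\mathcal O(b/\log q)$ times. The error then rests at a node all of whose guards suffer a loss. In a long run, one extra task starts this process near the end, with probability $\Omega(1/q)$. The full proof is in App. E.

## 5 Low-Degree Approximation of Shuffled Projections

This section concerns only products of projections. Define
$$A=\frac1T\sum_{m=1}^TP_m,\qquad\Delta_m=P_m-A.$$
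For $J\subseteq[t]$, let $z_{t,J}=M_t\cdots M_1z_0$, where $M_s=\Delta_{\tau(s)}$ if $s\in J$ and $M_s=A$ otherwise. Then $z_t=\sum_{J\subseteq[t]}z_{t,J}$. Each $z_{t,J}$ has norm at most $1$ and depends only on the positions in $J$.

We truncate this expansion with a cap that grows over time. Fix an integer $j\ge1$, and set
$$K=36000,\qquad j_t=\lceil je^{Kt/T}\rceil.$$
Call $J\subseteq[t]$ *admissible* if $|J\cap[s]|\le j_s$ for all $s\le t$. Define
$$h_{t,i}=\sum_{\substack{J\subseteq[t]\text{ admissible}\\|J|=i}}z_{t,J},\qquad p_t=\sum_{i\ge0}h_{t,i},\qquad Q=k\sum_{t=1}^k\|h_{t-1,j_t}\|^2.$$

**Theorem 6 (Approximation with a Low-Degree Error Bound).**

1. *Every ordering satisfies $\|z_k-p_k\|^2\le Q$.*
2. *Under a uniform shuffle, $\mathbb E\,Q\le k^2e^{-j/10}$ for every $k\le T$.*

**Analysis Overview.** Part 1 groups the discarded terms by the first time they exceed the cap, following a decomposition of Forbes and Kelley (2018).

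For part 2, independent sampling would make the terms $z_{t,J}$ orthogonal in expectation. A shuffle does not, and late in the pass the remaining tasks may look nothing like the whole collection. We compare the next task with an earlier one by exchanging their positions. The cost of an exchange is the size of the terms that involve the earlier position. We track these terms, for all sets of positions, in a single potential. The potential grows by a factor $1+\mathcal O(j_t/T)$ per step, and the cap rises fast enough to outrun it. The proof is in App. C.

## 6 Extension: Very Short Lists Are Catastrophic

For a full pass and constant $\varepsilon$, the lower bound in Theorem 1 does not grow with $T$. One might hope that a long enough list of shuffles keeps the forgetting below a given constant for all $T$. A different construction rules this out (App. F).

**Theorem 7 (One Collection Defeats a Whole List).** *Let $T$ be sufficiently large. For any $N\le\frac12\log\log T$ permutations, there is a task collection in dimension $4^N$ with $F_\tau(T)\ge1/16$ under every one of them.*

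## 7 Discussion

**The Role of Dimension.** Evron et al. (2026) asked whether forgetting under random orderings must grow with $d$, and showed that it need not. Theorem 1 shows that the dimension still has a cost, which is paid in random bits. Our $\log^2T$ lower bound uses dimension $T^{\Theta(\log T)}$, and Theorem 3 shows that such a dimension is necessary for it.

**Connections to the Kaczmarz Method.** By Reduction 1, our bounds apply to the mean squared residual of block Kaczmarz when no block is reused. The lower bounds also apply to projections onto convex sets, since affine sets are convex. Our dimension-independent upper bound relies on linearity.

**Explicitness and Constants.** We obtain the lists of orderings by sampling. When $T$ is a power of two, Theorem 2 can instead use the explicit almost $\ell$-wise independent permutations of Kaplan et al. (2009), whose seed length is $\mathcal O(\ell\log T+\log(1/\delta))$ for error $\delta$. We have not optimized constants. The seed length in Theorem 2 contains a factor $e^{Kk/T}$, which is bounded by an absolute constant but is enormous for a full pass.

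**Future Work.** Our bounds do not match when $T/(k\varepsilon)=T^{o(1)}$. For a full pass and a small constant $\varepsilon$, the required seed length lies between $\Omega(\log\log\log T)$ and $\mathcal O(\log T)$. We also leave open how many bits can be saved by repeating tasks.

## Appendix A. Related Work

**Task Orderings.** For i.i.d. least squares, the last-iterate rate improved to $\mathcal O(k^{-3/4})$ and then to $\mathcal O(1/k)$ (Dereziński and Dong, 2026a,b). Schliserman and Koren (2026) obtained $\tilde{\mathcal O}(1/k)$ for smooth convex losses. These works assume fully random sampling. Known deterministic guarantees rely on many repetitions (Evron et al., 2022; Swartworth et al., 2023) or on inspecting the tasks (Tsipory et al., 2025). Our orderings do neither.

**Entropy of Arrival Orders.** Kesselheim et al. (2015) asked the analogous question for the secretary problem, where $\Theta(\log\log n)$ bits of entropy are necessary and sufficient for a constant success probability.

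**Pseudorandomness.** Hoza et al. (2021) found a similar product law, $\tilde\Theta(\log n\log(1/\varepsilon))$, for the seed length against permutation branching programs of unbounded width. Those programs are reversible and may act differently at each step. Our tasks are projections that act in the same way whenever they arrive, and each may arrive only once.

**Borrowed Techniques.** Besides the decomposition of Forbes and Kelley (2018), we use exchanges of positions, as in without-replacement stability (Sherman et al., 2021; Evron et al., 2026). The shrinking lists in our lower bound follow the idea of the halving algorithm (Littlestone, 1988). Theorem 7 builds on the slowly rotating tasks of Evron et al. (2022).

## Appendix B. Auxiliary Proofs

Throughout the appendices, $\pi$ is a uniform permutation of $[T]$. The next lemma is the leave-one-out argument of Dereziński and Dong (2026b), followed by the in-sample comparison of Evron et al. (2026). We include a proof because we need it for permutations.

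**Lemma B.1 (Uniform Shuffle).** *Under $\pi$, both $\mathbb E\,F_\pi(k)$ and $\mathbb E\,\mathcal L(w_k)$ are at most $4/k$.*

**Proof.** Let $g_t=\Pi_{\pi(t)}z_{t-1}$ and $u_t=P_{\pi(k)}\cdots P_{\pi(t+1)}g_t$. Since $\|g_t\|^2=\|z_{t-1}\|^2-\|z_t\|^2$,
$$\sum_{t=1}^k\|u_t\|^2\le\sum_{t=1}^k\|g_t\|^2\le1.$$
Define $v_0=0$ and $v_t=P_{\pi(t)}v_{t-1}+g_t$, so that $v_k=\sum_tu_t$. The two summands defining $v_t$ are orthogonal, so $\|v_k\|^2\le\sum_t\|g_t\|^2\le1$.

The vector $z_k+u_t$ is the result of skipping step $t$. Hence $(z_k+u_t,\pi(t))$ has the same law as $(z_{k-1},\pi(k))$, and
$$k\,\mathbb E\|g_k\|^2=\sum_{t=1}^k\mathbb E\big[\|z_k+u_t\|^2-\|z_k\|^2\big]=\mathbb E\Big[2\langle z_k,v_k\rangle+\sum_{t=1}^k\|u_t\|^2\Big]\le3.$$
For $t\le k$, this gives $\mathbb E\|\Pi_{\pi(t)}z_k\|^2\le6/k+2\,\mathbb E\|u_t\|^2$, whose average over $t$ is at most $8/k$. For $t>k$, the same display with $k+1$ gives $\mathbb E\|\Pi_{\pi(t)}z_k\|^2=\mathbb E\|g_{k+1}\|^2\le3/(k+1)$. Both claims follow from (1). ∎

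## Appendix C. Proof of the Low-Degree Approximation (Theorem 6)

### C.1 The Pointwise Bound

A set $J\subseteq[t]$ is admissible exactly when $J\cap[t-1]$ is admissible and $|J|\le j_t$. With the convention $h_{t,-1}=0$,
$$h_{t,i}=\mathbf 1[i\le j_t]\,\big(Ah_{t-1,i}+\Delta_{\tau(t)}h_{t-1,i-1}\big).$$
Since $h_{t-1,i}=0$ for $i>j_t$, summing over $i$ gives
$$p_t=P_{\tau(t)}p_{t-1}-\Delta_{\tau(t)}h_{t-1,j_t}.$$
We have $p_0=z_0$ and $\|P_m\|,\|\Delta_m\|\le1$, so $\|z_k-p_k\|\le\sum_{t=1}^k\|h_{t-1,j_t}\|$. Cauchy–Schwarz proves part 1.

### C.2 The Bound in Expectation

Let $\Sigma=A-A^2$. Since $0\preceq A\preceq I$ and $P_m^2=P_m$,
$$\sum_m\Delta_m=0,\qquad\frac1T\sum_m\Delta_m^2=\Sigma,\qquad A\Sigma A\preceq\Sigma,\qquad A^2+2\Sigma\preceq I.\tag{2}$$
The last relation is $(I-A)^2\succeq0$.

**Step 1: The potential.** For $S\subseteq[t]$, let $h_{t,i,S}$ be the sum of $z_{t,J}$ over admissible $J\supseteq S$ with $|J|=i$. It vanishes unless $|S|\le i\le j_t$, and $h_{t,i,\varnothing}=h_{t,i}$. Set $\rho=5/4$ and $\gamma=1/5$, and stack these vectors as
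$$U_t=\big(\rho^{i/2}\gamma^{|S|/2}\,h_{t,i,S}\big)_{i\ge0,\ S\subseteq[t]}.$$
Matrices act on a stack componentwise, and its squared norm is the sum over components. Let $\mathcal R$ be the shift $(\mathcal RX)_{i,S}=X_{i-1,S}$, with $(\mathcal RX)_{0,S}=0$. It is an isometry and commutes with the action of matrices.

Fix $t$, and write $U=U_{t-1}$ and $\Delta=\Delta_{\pi(t)}$. Before applying the cap $i\le j_t$:

- the components of $U_t$ with $t\notin S$ form $AU+\sqrt\rho\,\Delta\mathcal RU$;
- the components with $t\in S$ form $\sqrt{\rho\gamma}\,\Delta\mathcal RU$.

The cap only sets components to zero. Since $\rho(1+\gamma)=3/2$,
$$\|U_t\|^2\le\|AU\|^2+\varphi^0_{\pi(t)}(U),\tag{3}$$
where we define the quadratic forms
$$\varphi_m^\eta(X)=2\sqrt\rho\,\langle AX,\Delta_m\mathcal RX\rangle+\tfrac32\|\Delta_mX\|^2+\eta\big(\|\Delta_mX\|^2+\|\Delta_mAX\|^2\big).$$

**Step 2: Two properties of these forms.** First, (2) gives, for every stack $X$,
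$$\frac1T\sum_m\varphi_m^{1/4}(X)\le2\langle X,\Sigma X\rangle\le\|X\|^2-\|AX\|^2.\tag{4}$$
Second, for $\eta\in\{0,1/8\}$ and all $X,Y$,
$$\varphi_m^\eta(X+Y)\le\varphi_m^{\eta+1/8}(X)+150\|Y\|^2.\tag{5}$$
To verify (5), expand its left side. The cross terms are
$$2\sqrt\rho\,\big(\langle\Delta_mAX,\mathcal RY\rangle+\langle AY,\mathcal R\Delta_mX\rangle\big)+(3+2\eta)\langle\Delta_mX,\Delta_mY\rangle+2\eta\langle\Delta_mAX,\Delta_mAY\rangle.$$
Their sum is at most
$$6\big(\|\Delta_mX\|+\|\Delta_mAX\|\big)\|Y\|\le\tfrac18\big(\|\Delta_mX\|^2+\|\Delta_mAX\|^2\big)+144\|Y\|^2.$$
The remaining term satisfies $\varphi_m^\eta(Y)\le4\|Y\|^2$.

**Step 3: The terms involving one position.** For $s<t$, let $D_sU$ be the part of $U$ contributed by sets $J$ that contain $s$:
$$(D_sU)_{i,S}=\rho^{i/2}\gamma^{|S|/2}\,h_{t-1,i,S\cup\{s\}}.$$
For $s\ge t$, put $D_sU=0$. For each $s\in S'$, the vector $h_{t-1,i,S'}$ appears in $D_sU$ twice, at $S=S'$ and at $S=S'\setminus\{s\}$. Therefore
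$$\sum_{s=1}^T\|D_sU\|^2=\sum_{i,S'}\Big(1+\frac1\gamma\Big)|S'|\,\rho^i\gamma^{|S'|}\|h_{t-1,i,S'}\|^2\le6j_{t-1}\|U\|^2.\tag{6}$$

**Step 4: Exchanging positions.** Fix any $s\in[T]$ and let $U'=U-D_sU$. This stack is a function of the positions other than $s$ and $t$. Hence $(U',\pi(t))$ and $(U',\pi(s))$ have the same law. Applying (5) twice,
$$\begin{aligned}\mathbb E\,\varphi^0_{\pi(t)}(U)&\le\mathbb E\,\varphi^{1/8}_{\pi(t)}(U')+150\,\mathbb E\|D_sU\|^2\\&=\mathbb E\,\varphi^{1/8}_{\pi(s)}(U')+150\,\mathbb E\|D_sU\|^2\\&\le\mathbb E\,\varphi^{1/4}_{\pi(s)}(U)+300\,\mathbb E\|D_sU\|^2.\end{aligned}$$
Now average over $s\in[T]$. For every outcome of $\pi$, the index $\pi(s)$ runs over all tasks, so (4) applies inside the expectation. Together with (3) and (6), this yields
$$\mathbb E\|U_t\|^2\le\Big(1+\frac{1800\,j_{t-1}}T\Big)\,\mathbb E\|U_{t-1}\|^2.$$

**Step 5: Summing up.** Since $j_s\le2je^{Ks/T}$,
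$$\frac1T\sum_{s=0}^{t-1}j_s\le2j\int_0^{t/T}e^{Kx}\,dx\le\frac{2j_t}K.$$
Starting from $\|U_0\|\le1$, we get $\mathbb E\|U_t\|^2\le e^{3600j_t/K}=e^{j_t/10}$. Finally, $\rho\ge e^{1/5}$, so
$$\mathbb E\|h_{t-1,j_t}\|^2\le\rho^{-j_t}\,\mathbb E\|U_{t-1}\|^2\le e^{-j_t/10}\le e^{-j/10}.$$
Summing over $t$ proves part 2. ∎

## Appendix D. Proofs of the Upper Bounds

### D.1 Proof of Theorem 2

**The ordering.** Set $j=\lceil30\ln k\rceil$, so that Theorem 6 gives $\mathbb E_\pi Q\le1/k$. Let
$$\ell=2j_k+1=\mathcal O(\log k),\qquad\delta=(k+1)^{-\ell-3}.$$
We use any ordering $\tau$ whose restriction to each set of at most $\ell$ positions is within total variation distance $\delta$ of the same restriction of $\pi$.

Such an ordering can be generated from $\mathcal O(\ell\log T)$ bits. There are at most $(kT+1)^\ell$ events that prescribe the tasks at up to $\ell$ positions. By Hoeffding's inequality and a union bound, some list of $T^{\mathcal O(\ell)}$ orderings reproduces the probability of each event to within $\delta T^{-\ell}$. Take the length of the list to be a power of two, and draw $\tau$ uniformly from it.

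**The rate.** Let $G=\frac1T\sum_m\|\Pi_mp_k\|^2$. By part 1 of Theorem 6, every ordering satisfies
$$\mathcal L(w_k)\le G+Q,\qquad G\le4\mathcal L(w_k)+2Q.$$
There are at most $(k+1)^{j_k}$ admissible sets. After expanding the squares, each of $G$ and $Q$ is a sum of functions of at most $\ell$ positions, whose sup-norms total at most $k^2(k+1)^{2j_k}$. Its expectations under $\tau$ and $\pi$ therefore differ by at most $2\delta k^2(k+1)^{2j_k}\le1/k$. By Lemma B.1,
$$\mathbb E_\tau\mathcal L(w_k)\le\mathbb E_\pi[G+Q]+\frac2k\le4\,\mathbb E_\pi\mathcal L(w_k)+3\,\mathbb E_\pi Q+\frac2k\le\frac{21}k.$$
For the forgetting, repeat the argument with $G=\frac1k\sum_t\|\Pi_{\tau(t)}p_k\|^2$. Each term involves one more position, which our choice of $\ell$ allows.

**General $\varepsilon$.** Let $n=\lceil46/\varepsilon\rceil$. If $n^3\ge k$, then $\log k=\mathcal O(\log(1/\varepsilon))$ and the ordering above suffices. Otherwise, build the ordering as follows.

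1. Draw an ordering $\sigma:[n]\to[T]$ by the construction above, with $n$ in place of $k$.
2. Using $\lceil\log k\rceil$ more bits, draw a cyclic interval of $n$ elements of $[k]$, so that each starting point has probability at most $2/k$.
3. From the list $1,\dots,k$, delete the tasks of $\sigma$. Then delete further tasks of the interval until exactly $n$ have been deleted.
4. Learn the remaining $k-n$ tasks in order, followed by $\sigma$.

This takes $\mathcal O(\log T\log n)$ bits. The error parameter of $\sigma$ is at most $n^{-3}$, so each task is deleted with probability at most $n(1/T+n^{-3})+2n/k\le4/n^2$.

Let $\bar z$ be the deterministic error after learning the full list $1,\dots,k$, and let $g_t$ be the steps of that run. Let $z'$ be the error after the shortened list. A retained task does not increase the distance between the two runs, and a deleted task $t$ increases it by at most $\|g_t\|$. Thus
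$$\mathbb E\|z'-\bar z\|^2\le n\sum_{t=1}^k\Pr[t\text{ is deleted}]\,\|g_t\|^2\le\frac4n.$$
Running $\sigma$ from $\bar z$ gives expected loss at most $21/n$. Running it from $z'$ changes the final error by at most $\|z'-\bar z\|$. Hence $\mathbb E\,\mathcal L(w_k)\le2\cdot21/n+4/n\le\varepsilon$. ∎

### D.2 Proof of Theorem 3

Let $\eta=1/(k(k+2))$. Changing $z_0$ and each $\Pi_m$ by at most $\eta$ changes each $\Pi_mz_k$ by at most $(k+2)\eta$. It therefore changes $\mathcal L(w_k)$ by at most $1/k$, under every ordering.

By the volume bound for norm balls, the set of valid tuples $(z_0,\Pi_1,\dots,\Pi_T)$ contains an $\eta$-net of size at most $(3/\eta)^{Td^2+d}$. Apply Lemma B.1, Hoeffding's inequality and a union bound over this net. Some list of $\mathcal O(k^2Td^2\log k)$ orderings, of length a power of two, has average loss at most $5/k$ at every net point. Its average loss is at most $6/k$ on every collection. ∎

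## Appendix E. Proofs of the Lower Bounds

Let $\tau$ have entropy at most $b$, and let $\Omega$ be the set of orderings of probability at least $4^{-b}$. Markov's inequality, applied to the negative log-probability of $\tau$, gives
$$|\Omega|\le4^b,\qquad\Pr[\tau\in\Omega]\ge\tfrac12.\tag{7}$$

### E.1 Proof of Theorem 4

**Step 1: A set of short continuations.** We define an event $\mathcal E$ and a set $\mathcal W$ of words over $[T]$.

- *Case $q\le T/k$.* Let $\mathcal E=\{\tau\in\Omega\}$ and $\mathcal W=\Omega$.
- *Case $q>T/k$.* Let $n=\lfloor T/q\rfloor$, so that $T/(2q)\le n\le k$. For a task $x$, consider the event that $\tau\in\Omega$ and $x$ lies in the last $n$ positions. By (7) and averaging, some $x$ gives this event probability at least $n/(2T)\ge1/(4q)$. Call it $\mathcal E$. Let $\mathcal W$ consist of the suffixes that follow $x$ in the orderings of $\mathcal E$.

In both cases $1\le|\mathcal W|\le4^b$, and every word has length at most $T/q$.

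**Step 2: The tree.** Each node $v$ has a nonempty set of words $\mathcal W_v$ and possibly a label in $[T]$. The root has the set $\mathcal W$. Its label is $x$ in the second case, and it has no label in the first.

A task *guards* $v$ if it is not the label of $v$ and occurs in at most $\frac2q|\mathcal W_v|$ words of $\mathcal W_v$. These words have at most $\frac Tq|\mathcal W_v|$ letters in total, so at most $T/2$ tasks occur more often. Hence $v$ has at least $T/2-1\ge T/4$ guards.

For each guard $m$, consider the words of $\mathcal W_v$ in which $m$ is the first guard of $v$ to appear. If there are any, create a child $vm$ with label $m$, and let $\mathcal W_{vm}$ consist of their suffixes after $m$. Then
$$|\mathcal W_{vm}|\le\frac2q|\mathcal W_v|,\qquad\sum_m|\mathcal W_{vm}|\le|\mathcal W_v|.$$
So the tree has depth $r\le2b/\log(q/2)\le2b$, with at most $4^b$ nodes on each level.

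**Step 3: The tasks.** Use one coordinate for each node. For every node $v$ that it guards, task $m$ imposes
$$z_v=z_{vm}\quad\text{if the child }vm\text{ exists},\qquad z_v=0\quad\text{otherwise}.$$
In the first case, the initial error is the unit vector at the root. In the second case, add a coordinate $\circ$ and let the initial error be the unit vector there. Task $x$ then also imposes $z_\circ=z_{\rm root}$. The dimension is at most $(2b+1)4^b+1\le2^{4b+2}$.

A node is never guarded by its own label, so the constraints of each task involve disjoint coordinates. Learning a task therefore averages each of its constrained pairs and zeroes each of its constrained single coordinates.

**Step 4: The dynamics on $\mathcal E$.** We follow a current node $v$ and maintain three properties:

1. The part of the ordering that was unread on reaching $v$ belongs to $\mathcal W_v$.
2. All proper descendants of $v$ have coordinate zero.
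3. $z_v=a\cdot2^{-{\rm depth}(v)}$, where $a=1$ in the first case and $a=\frac12$ in the second.

In the first case these hold at the root from the start. In the second case nothing moves until $x$ arrives, and then they hold at the root.

Suppose task $m$ arrives. It is not the label of $v$, because that task has already been learned. If $m$ does not guard $v$, none of its constraints involves $v$, and the properties persist. If $m$ guards $v$, it is the first guard to arrive since $v$ was reached. By property 1, the child $vm$ exists. The child receives $z_v/2$, its proper descendants stay zero, and it becomes the current node.

**Step 5: The final loss.** At the end, the current node has $z_v\ge a2^{-r}$, and its children are zero. Each of its guards has loss at least $z_v^2/4$. Therefore
$$\mathbb E\,\mathcal L(w_k)\ge\Pr[\mathcal E]\cdot\frac{a^2}{16}\,4^{-r}\ge\theta\cdot2^{-4b/\log(q/2)}.\qquad∎$$

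### E.2 Two Low-Dimensional Instances

**Lemma E.1.** *Let $\tau$ have entropy at most $b$.*

1. *Some collection in $\mathbb R^2$ has $\mathbb E\,\mathcal L(w_k)\ge\frac1{16}\max(2^{-b},1/T)$.*
2. *If $4^bk\le T/2$, some collection in $\mathbb R$ has $\mathbb E\,\mathcal L(w_k)\ge1/8$.*

**Proof.** For the first claim, some task $x$ is last with probability at least $\max(2^{-b},1/T)$. Start from the error $(1,0)$. Let $x$ equate the two coordinates, and let every other task zero the second one. If $x$ is last, the final error is $(\frac12,\frac12)$, and the other $T-1$ tasks each have loss $1/8$.

For the second claim, at least half of the tasks occur in no ordering of $\Omega$. Let these impose $z=0$, let the others impose nothing, and start from $z_0=1$. The loss is at least $1/4$ whenever $\tau\in\Omega$. ∎

### E.3 Proof of Corollary 5

Lemma E.1 gives the bound $1/(16T)$. For the other bound, put $q=2^{1+2\sqrt b}$. If $4\le q\le T$, Theorem 4 gives $2^{-9-4\sqrt b}$. If $q<4$ or $q>T$, the first part of Lemma E.1 already gives a larger bound. ∎

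### E.4 Proof of Theorem 1

The upper bound follows from Theorems 2 and 3.

For the lower bound, suppose an ordering of entropy $b$ guarantees loss $\varepsilon$ in dimension $d$. It then does so in all smaller dimensions. Write $\lambda=\log(1/\varepsilon)\ge32$ and $\Lambda=\log(T/(k\varepsilon))\ge\lambda$. Lemma E.1 gives $b\ge\lambda-4$ and $2b\ge\log(T/k)-1$. Adding these yields $3b\ge\Lambda-5\ge\Lambda/2$.

If $d<2^{4b+2}$, then $\log d+\Lambda\le10b+2\le11b$, which proves the claim.

Otherwise, apply Theorem 4 with $q=\max(T/k,\varepsilon^{-1/2})\in[2^{16},T]$. In both of its cases $\theta\ge\sqrt\varepsilon/256$, so
$$4b\ge\log(q/2)\cdot\Big(\frac\lambda2-8\Big).$$
Since $q^3\ge T/(k\varepsilon)$, we have $\log(q/2)\ge\Lambda/6$. Also $\lambda/2-8\ge\lambda/4$. Hence $b\ge\lambda\Lambda/96$. ∎

## Appendix F. Proof for the Extension Section (Theorem 7)

**A chain that works in both directions.** Let $n=5N$, and let $H$ swap the two coordinates of $\mathbb R^2$. Define isometries $W(s):\mathbb R^2\to\mathbb R^2\times\mathbb R^2$ by
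$$W(s)\xi=\begin{cases}(\cos s\cdot\xi,\ \sin s\cdot\xi),&0\le s\le\pi/2,\\(-\cos s\cdot H\xi,\ \sin s\cdot\xi),&\pi/2\le s\le\pi.\end{cases}$$
For $i=0,\dots,2n$, let $s_i=i\pi/(2n)$ and let $V_i$ be the range of $W(s_i)$. Projecting $W(s_i)\xi$ onto $V_{i\pm1}$ gives $\cos(\frac\pi{2n})W(s_{i\pm1})\xi$.

We have $W(0)\xi=(\xi,0)$, $W(\pi)\xi=(H\xi,0)$ and $H^2=I$. So projecting onto all the $V_i$, in either increasing or decreasing order, maps $e_1$ to $\kappa e_2$, where
$$\kappa=\cos^{2n}\Big(\frac\pi{2n}\Big)\ge1-\frac{\pi^2}{4n},\qquad\kappa^N\ge1-\frac{\pi^2}{20}\ge\frac12.$$

**Placing the chains.** Call the last $\lfloor T/(2N)\rfloor$ tasks of a listed permutation its *tail*. Every sequence of $M$ distinct numbers has a monotone subsequence of length at least $\sqrt M$ (Erdős and Szekeres, 1935). Applying this $N$ times, any $M$ tasks contain at least $M^{2^{-N}}$ whose indices appear monotonically in every listed permutation. For $M\ge\sqrt T$ and large $T$, this number is at least $2^{\sqrt{\log T}/2}\ge2n+1$.

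We may thus choose, one after another, disjoint sets of $2n+1$ such tasks, one inside each tail.

**The tasks.** Work in $(\mathbb R^4)^{\otimes N}$, with one factor for each listed permutation, and start from $z_0=e_1^{\otimes N}$.

- The tasks chosen from the tail of $\sigma$, in order of their indices, project factor $\sigma$ onto $V_0,\dots,V_{2n}$. They act as the identity on the other factors.
- Each task outside all tails imposes $\langle e_2^{\otimes N},z\rangle=0$. There are at least $T/2$ of these.
- The remaining tasks impose nothing.

Run any listed permutation $\tau$. Until its tail begins, the error is a product vector whose factor $\tau$ equals $e_1$. All tasks of the second kind arrive during this period, so they have no effect. By the end of the pass, every chain has been traversed in one of its two directions, and $z_T=\kappa^Ne_2^{\otimes N}$. Each task of the second kind now has loss at least $1/8$, so $F_\tau(T)\ge1/16$. ∎
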